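\documentclass[a4paper,aps,11pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title{Embedding maximum caliber kinetics in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum Caliber infers a discrete-time Markov chain from stationary
populations and the average of a kinetic observable $w$, enforced by a
Lagrange multiplier $\gamma>0$. We ask when this chain can be a
continuous-time Markov process observed at regular intervals. On a finite
state space, this holds for all populations and all $\gamma>0$ if and only
if $w$ is a matrix of mean first passage times, up to terms that do not
affect the inference. For symmetric $w$ with zero diagonal, the condition is
that $w$ is an effective resistance. In that case a new correlation
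inequality shows that every relaxation time increases with $\gamma$. At a
fixed $\gamma$ with invertible weight matrix, if the time step can be
subdivided even once for every population, then it can be subdivided
indefinitely. The solvation model of Dixit and Dill meets our condition.
Their lattice model does not: on a box of dimension two or more, with fixed
populations and large $\gamma$, it comes from a continuous-time process only
if the coordinates are independent.
\end{abstract}
\maketitle

\section{Introduction}

We consider a consistency problem in the inference of kinetics. A system has
states $i=1,\dots,N$, with $N\ge2$ and known populations $p_i>0$. It is
observed at intervals $dt$, and the average of a real quantity $w_{ij}$ over
its transitions $i\to j$ is measured. Dixit and Dill~\cite{DD} showed that
the Maximum Caliber (MaxCal) estimate of the transition probabilities is
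\begin{equation}
k_{ij}=\frac{\beta_i}{p_i}\lambda_j\W_{ij},\qquad
\W_{ij}=e^{-\gamma w_{ij}}. \label{eq:k}
\end{equation}
The system keeps moving between observations, but nothing in the variational
principle says so. For which observables $w$ is there a master equation whose
propagator over one interval is Eq.~\ref{eq:k}?

The question arises whenever an inferred chain is read as a set of rates, as
in the study of conformational and folding
kinetics~\cite{DJSD,Wan,Raddi}. Since $w$ is chosen by the modeler, while $p$
and $\gamma$ are set by the data, we look for the choices of $w$ that work for
all $p$ and all $\gamma>0$.

First, we fix terms. A \emph{rate matrix} has nonnegative off-diagonal entries
and zero row sums. We call $k$ \emph{embeddable} if $k=e^K$ for a rate matrix
$K$, and \emph{divisible} if $k=r^n$ for some stochastic matrix $r$ and some
integer $n\ge2$. An \emph{inverse M-matrix} is a nonnegative invertible matrix
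whose inverse has no positive off-diagonal entry.

Second, by Sinkhorn's theorem~\cite{Sinkhorn}, exactly one stochastic matrix
with stationary distribution $p$ can be obtained by scaling the rows and
columns of $\W$ by positive numbers. So every stochastic scaling of $\W$ is
the MaxCal chain of its own stationary distribution, and we may take
$\beta=\lambda$ when $w$ is symmetric. Also, $w$ and $w'$ give the same chain
if $w'_{ij}=w_{ij}+a_i+b_j$. We then write $w\sim w'$.

Embeddability and stochastic roots of a single matrix have long been
studied~\cite{Kingman,Davies,HL}. Inverse M-matrices have nonnegative roots of
all orders~\cite{Johnson,FS}. Van-Brunt~\cite{VB} observed that, for general
matrices, diagonal scaling can destroy this property. Johnson, Mondal and
Tsatsomeros~\cite{JMT} recently gave a criterion for a matrix with roots of
all orders to be an inverse M-matrix. MaxCal leads to a question about all the
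scalings of one matrix at once, and about all its entrywise powers. To our
knowledge, this question has not been treated.

\subsection{Determining the admissible observables}

We begin with a single value of $\gamma$.

\begin{theorem}\label{t1}
Fix $w$ and $\gamma$, and suppose that $\W$ is invertible. The following are
equivalent.
\begin{enumerate}
\item[(a)] $k$ is divisible for every $p$, with $n$ allowed to depend on $p$.
\item[(b)] $k$ is embeddable for every $p$.
\item[(c)] $\W$ is an inverse M-matrix.
\item[(d)] For every $p$, $k=(I-A)^{-1}$ for a rate matrix $A$.
\end{enumerate}
\end{theorem}

Three of the implications are classical. Under (c), $k^{-1}$ has the signs of
$\W^{-1}$ and unit row sums, which is (d). Under (d), $k=e^K$ with
\begin{equation}
K=-\log(I-A)=\int_0^\infty\left(e^{sA}-I\right)\frac{e^{-s}}{s}\,ds.
\label{eq:K}
\end{equation}
This is a rate matrix because each $e^{sA}$ is stochastic. Under (b),
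$r=e^{K/2}$ gives (a). The new implication is from (a) to (c), and we prove it
in appendix {\bf I} by making one or two states rare. Invertibility is
automatic under (b). It cannot be dropped under (a), since $w=0$ gives $k=k^2$.

We now let $\gamma$ vary. For an irreducible continuous-time Markov process on
the $N$ states, let $m_{ij}$ be the mean first passage time from $i$ to $j$,
with $m_{ii}=0$.

\begin{theorem}\label{t2}
For a real matrix $w$, the following are equivalent.
\begin{enumerate}
\item[(a)] $k$ is embeddable for every $p$ and every $\gamma>0$.
\item[(b)] Along some sequence $\gamma\downarrow0$, $\W$ is invertible and $k$
is divisible for every $p$.
\item[(c)] $w\sim m$ for some irreducible continuous-time Markov process.
\end{enumerate}
If $w$ is symmetric with zero diagonal, these hold if and only if $w_{ij}$ is
the effective resistance between $i$ and $j$ in a connected network of
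resistors on the states.
\end{theorem}

The process in (c) only serves to measure the size of a transition. It need
not be reversible, and it is unrelated to $p$. Admissible observables include
the indicator of a jump, the path length on a tree, $d(N-d)$ for sites at
distance $d$ on a ring, and the number of forward steps $(j-i)\bmod N$ around
a cycle.

The proof is in appendix {\bf II}. The sufficiency of (c) is a close relative
of known results: entrywise powers of order at least one preserve inverse
M-matrices~\cite{Chen,DMS}, and entrywise exponentials preserve Green
potentials~\cite{DDMSV}. We give a short direct argument for it. The necessity
of (c) shows that there are no other admissible observables.

\subsection{The effect of the Lagrange multiplier}

In their solvation example, Dixit and Dill read a larger $\gamma$ as slower
dynamics. Convexity ensures only that $\langle w\rangle$ decreases. Other
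quantities could speed up, because the multipliers $\lambda_i$ readjust to
keep $p$ fixed. For effective resistances this does not happen. Write
$\langle f,g\rangle=\sum_ip_if_ig_i$, so that $\langle g,kg\rangle$ is the
one-step autocorrelation of a function $g$ of the state.

\begin{theorem}\label{t3}
Let $w$ be symmetric, and fix any $p$.
\begin{enumerate}
\item[(a)] Suppose that $\W$ is an inverse M-matrix. Penalize the steps of a
coordinate $x$ by replacing $\W_{ij}$ with $\W_{ij}e^{-\eta(x_i-x_j)^2/2}$.
Then, for all nonconstant $g$ and $x$,
\begin{equation}
\chi(g,x)\equiv\frac{\partial}{\partial\eta}\langle g,kg\rangle
\Big|_{\eta=0}>0. \label{eq:chi}
\end{equation}
\item[(b)] If $w$ is an effective resistance, then $\langle g,kg\rangle$ is
strictly increasing in $\gamma>0$ for every nonconstant $g$. So is each
relaxation time $-dt/\log\mu_a$, where $1>\mu_2\ge\dots\ge\mu_N>0$ are the
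nontrivial eigenvalues of $k$.
\end{enumerate}
\end{theorem}

Part (a) says that restraining one coordinate slows all the others. It is an
inequality of Griffiths type. For uniform $p$ and a translation-invariant
resistance on an abelian group, the monotonicity in (b) follows from Ginibre's
inequality~\cite{Ginibre} or from the theorem of Price~\cite{Price}. Here there
is no group and $p$ is arbitrary. In appendix {\bf III} we write $\chi$ as a
sum of three nonnegative terms.

\section{An illustration: The solvation shell between observations}

In Ref.~\cite{DD}, the state is the number of water molecules in a hydration
shell, and $w_{ij}=|i-j|$. This is the resistance of unit resistors in series.
The inferred chain is therefore embeddable, whatever occupancy histogram is
supplied, and all its relaxation times increase with $\gamma$.

The underlying process can be written down. For consecutive integer states,
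$\W^{-1}$ is tridiagonal, with a positive diagonal and with
$-1/(2\sinh\gamma)$ next to it. Since $\lambda_i^2=p_ik_{ii}$, the matrix
$A=I-k^{-1}$ has
\begin{equation}
A_{ij}=\frac{1}{2\sinh\gamma\,\sqrt{k_{ii}k_{jj}}}\sqrt{\frac{p_j}{p_i}}
\quad\text{if }|i-j|=1, \label{eq:bd}
\end{equation}
and $A_{ij}=0$ if $|i-j|>1$. Moreover $k=\int_0^\infty e^{-s}e^{sA}\,ds$. One
step of the MaxCal chain is thus exactly a birth and death process, in which
molecules enter and leave singly, run for an exponentially distributed time.
Eq.~\ref{eq:bd} is a finite-$\gamma$ form of the square-root rule of
Ref.~\cite{DD}, and Eq.~\ref{eq:K} turns it into a master equation.

The choice of the absolute step matters. With $w_{ij}=(i-j)^2$ on three states
and $\epsilon=e^{-\gamma}$, we have $\det\W=(1-\epsilon^2)^2(1-\epsilon^4)$
and $(\W^{-1})_{13}=(\epsilon^2-\epsilon^4)/\det\W>0$. By Theorem~\ref{t1},
at every $\gamma>0$ some populations then give a chain that is not divisible.

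\section{The continuous time limit on a lattice}

For states on a lattice, Dixit and Dill take $w$ to be the Manhattan distance.
Let $\Delta$ be the adjacency matrix. As $\epsilon=e^{-\gamma}\to0$, they find
\begin{equation}
k_{ij}=\epsilon\,\Delta_{ij}\sqrt{p_j/p_i}+o(\epsilon),\qquad i\ne j,
\label{eq:sqrt}
\end{equation}
which gives a master equation when $\epsilon\propto dt$. One might expect the
chains near this limit to be embeddable. Any correlation between the
coordinates prevents it.

\begin{theorem}\label{t4}
Let the states form a box in $\mathbb Z^d$, $d\ge2$, with at least two sites on
each side, and let $w$ be the Manhattan distance.
\begin{enumerate}
\item[(a)] If $p$ is a product over the coordinates, then $k$ is embeddable
for every $\gamma>0$.
\item[(b)] For any other $p$ there is a $\gamma_0(p)$ such that $k$ is not
embeddable for any $\gamma>\gamma_0(p)$.
\item[(c)] For every $\gamma>0$ there is a $p$ for which $k$ is not divisible.
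\end{enumerate}
\end{theorem}

Part (b) covers every finite system of interacting Ising spins. The
obstruction appears at third order. Put $V_i=\sum_j\Delta_{ij}\sqrt{p_j/p_i}$,
and let $i,j,i',j'$ be the corners of a unit square in cyclic order. In
appendix {\bf IV} we obtain
\begin{equation}
(\log k)_{ii'}=-\frac{\epsilon^3}{6}\sqrt{\frac{p_{i'}}{p_i}}
\left(V_i+V_{i'}-V_j-V_{j'}\right)+O(\epsilon^4). \label{eq:plaq}
\end{equation}
Unless the bracket vanishes, the rates across the two diagonals have opposite
signs.

Monotonicity can fail as well. Appendix {\bf IV} gives a finite subset of a
high-dimensional lattice, with the Manhattan distance, on which raising
$\gamma$ makes the system \emph{more} likely to leave a certain state.

On a hypercube, or a periodic cubic lattice with equal sides, both defects can
be avoided without changing the limit. Take $w$ to be the mean first passage
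time of the simple random walk. By symmetry, $w_{ij}=w_{ji}$, and $w$ has the
same value on all edges, which we scale to 1. A walker starting farther from
its target must first reach a neighbor of the target, so all other
off-diagonal values exceed 1. Hence $\W=I+\epsilon\Delta+o(\epsilon)$,
$\lambda_i\to\sqrt{p_i}$, and Eq.~\ref{eq:sqrt} still holds.
Theorems~\ref{t2} and~\ref{t3} now apply at every $\gamma>0$. For two spins,
this amounts to counting a double flip as $4/3$ instead of 2.

\section{Discussion and Summary}

MaxCal leaves the kinetic observable to the modeler. We have shown that one
physical requirement, that the inferred chain have a master equation for all
populations and all $\gamma>0$, selects exactly the mean first passage times.
The symmetric ones, the effective resistances, also make $\gamma$ a monotone
control of every time scale.

The rate matrix $K$ depends on $\gamma$, and we do not claim that chains with
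different $\gamma$ lie on one semigroup. An inadmissible observable may still
give an embeddable chain for particular data. We have not determined whether
$\gamma_0(p)$ in Theorem~\ref{t4} can be taken to be zero, or which observables
besides resistances give monotone relaxation times.

\section*{Appendix I: Divisibility and rare states}

We prove that (a) implies (c) in Theorem~\ref{t1}. Put $M=\W^{-1}$. The
positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on
$\W$.

Let $D=\diag(d_i)$ with $0\le d_i\le1$. We claim that there are
$\theta\in[1/3,1/2]$ and nonnegative matrices $R,R'$, with entries at most $C$,
such that
\begin{enumerate}
\item[(i)] $RR'=R'R=\W D$;
\item[(ii)] the moduli of the eigenvalues of $R$ and $R'$, with multiplicity,
are those of $\W D$ raised to the powers $\theta$ and $1-\theta$ respectively;
\item[(iii)] $d_iR_{ij}\le Cd_j$ and $d_iR'_{ij}\le Cd_j$.
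\end{enumerate}
Suppose first that all $d_i>0$. Let $\W Dh=\rho h$ with $h$ the Perron vector,
and let $H=\diag(h_i)$. Then $\rho\le C$, and $h_i/h_j$ is at most the ratio of
the largest entry of $\W$ to the smallest. The matrix $\rho^{-1}H^{-1}\W DH$
is a stochastic scaling of $\W$, so by (a) it equals $r^n$ with $r$ stochastic
and $n\ge2$. Take $\theta=\lfloor n/2\rfloor/n$ and
\begin{equation}
R=\rho^{\theta}Hr^{\theta n}H^{-1},\qquad
R'=\rho^{1-\theta}Hr^{(1-\theta)n}H^{-1}.
\end{equation}
These are bounded and satisfy (i) and (ii). If some $d_i$ vanish, approximate
$D$ by positive diagonal matrices and take a convergent subsequence of
$(\theta,R,R')$. Finally, $R$ commutes with $\W D$ by (i), so $DR=(MR\W)D$.
The same holds for $R'$, and this gives (iii).

Let $S=\{2,\dots,N\}$, and let $e_i$ denote the coordinate vectors. We make
three choices of $D$.

\emph{One empty state.} Let $d_1=0$ and all other $d_i>0$. The kernel of $\W D$
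is spanned by $e_1$, and its range is $Y=\{y:(My)_1=0\}$. Both $R$ and $R'$ are
singular by (ii). By (i), each therefore has this same kernel and range. If
$e_1$ were in $Y$, then $RR'$ would have rank $N-2$. Hence $M_{11}\ne0$, and
$\det\W_{SS}=M_{11}\det\W\ne0$. The first columns of $R$ and $\W D$ vanish, so
their nonzero eigenvalues are those of their $S\times S$ blocks. We conclude
that
\begin{equation}
(MR)_{1j}=0\ \text{ for all }j,\qquad
|\det R_{SS}|=|\det(\W D)_{SS}|^{\theta}. \label{eq:empty}
\end{equation}

\emph{One rare state.} Let $D=\diag(\delta,1,\dots,1)$ with $\delta\to0$. By
(iii), $R_{l1}=O(\delta)$ for $l\in S$, so
$\det R=R_{11}\det R_{SS}+O(\delta)$. By (ii), $|\det R|\ge c\delta^{2/3}$.
Thus $R_{11}\det R_{SS}=(1+o(1))\det R$, and likewise for $R'$. Also
$R_{SS}R'_{SS}=\W_{SS}+O(\delta)$ by (i). Multiplying,
\begin{equation}
R_{11}R'_{11}\det\W_{SS}=(1+o(1))\,\delta\det\W.
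\end{equation}
Since $R_{11}R'_{11}\ge0$, we obtain $M_{11}>0$.

\emph{One empty and one rare state.} Let $D=\diag(0,\delta,1,\dots,1)$. By
(iii), $R_{l2}=O(\delta)$ for $l\ge3$, so $|\det R_{SS}|\le C(R_{22}+\delta)$.
The second part of Eq.~\ref{eq:empty} then gives $R_{22}\ge c\delta^{1/2}$ for
small $\delta$. The first part gives
\begin{equation}
M_{12}R_{22}=-M_{11}R_{12}+O(\delta)\le C\delta.
\end{equation}
Letting $\delta\to0$, we find $M_{12}\le0$. The labels 1 and 2 were arbitrary,
so $\W$ is an inverse M-matrix.

\section*{Appendix II: Mean first passage times}

We prove Theorem~\ref{t2}. Clearly (a) implies (b). Call a rate matrix with
zero column sums a \emph{flux matrix}. If $G$ is an irreducible rate matrix
with stationary distribution $\pi$ and passage times $m$, then $F=\diag(\pi)G$
is a flux matrix. We use the familiar relation between passage times and
generalized inverses (see, e.g., Ref.~\cite{Doyle}) in the form
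\begin{equation}
w\sim m\iff FwF=F. \label{eq:ginv}
\end{equation}
To check it, note that $(Gm)_{ij}=-1$ for $i\ne j$, and that the columns of
$Fm$ sum to zero. So $Fm=I-\pi\one^{\rm T}$ and $FmF=F$. The rows of $F$ span
$\one^\perp$, as do its columns, so $F(w-m)F=0$ exactly when $w\sim m$.

The time-reversed process has flux matrix $F^{\rm T}$. By Eq.~\ref{eq:ginv},
its passage times satisfy $\hat m\sim m^{\rm T}$.

\vspace{3mm}
\emph{(c) implies (a).} We may take $w=m$. We show by induction on size, for
all irreducible processes at once, that every principal submatrix of $\W$ is
an inverse M-matrix. Theorem~\ref{t1} then gives (a). Size one is trivial.
Assume the claim for sets of the size of $S$, let $o\notin S$, and put
$M=(\W_{SS})^{-1}$.

Start the process at $o$. Let $\tau>0$ be the mean time to reach $S$, and let
$\nu$ be the distribution of the point of entry. The strong Markov property
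gives $m_{oj}=\tau+\sum_i\nu_im_{ij}$ for $j\in S$. That is,
\begin{equation}
\W_{oj}=e^{-\gamma\tau}\prod_{i}\W_{ij}^{\nu_i},\qquad j\in S, \label{eq:geo}
\end{equation}
with the product over those $i\in S$ that have $\nu_i>0$. Since $\W_{SS}M=I$,
we have $\sum_{l\ne j}\W_{il}|M_{lj}|\le\W_{ij}M_{jj}$ for $i,j\in S$.
H\"older's inequality and Eq.~\ref{eq:geo} give
\begin{equation}
\sum_{l\ne j}\W_{ol}|M_{lj}|
\le e^{-\gamma\tau}\prod_i\Big(\sum_{l\ne j}\W_{il}|M_{lj}|\Big)^{\nu_i}
\le\W_{oj}M_{jj}.
\end{equation}
So the row vector $\alpha=\W_{oS}M$ is nonnegative. The weight matrix of the
reversed process is a positive scaling of $\W^{\rm T}$. The same argument
applied to it shows that the column vector $b=M\W_{So}$ is nonnegative. A
second use of H\"older's inequality gives
\begin{equation}
\W_{oS}\,b\le e^{-\gamma\tau}\prod_i(\W_{SS}b)_i^{\nu_i}
=e^{-\gamma\tau}\prod_i\W_{io}^{\nu_i}<1=\W_{oo}.
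\end{equation}
The Schur complement $\sigma=1-\W_{oS}b$ is therefore positive. The submatrix
on $S\cup\{o\}$ is invertible, and the off-diagonal part of row $o$ of its
inverse is $-\alpha/\sigma\le0$. Any element of $S\cup\{o\}$ can play the role
of $o$, so the induction is complete.

\vspace{3mm}
\emph{(b) implies (c).} Take $p$ uniform, and let $J=\one\one^{\rm T}$. Along
the given sequence, Theorem~\ref{t1} gives $k=(I-A)^{-1}$. Since $k$ is doubly
stochastic, $A$ is a flux matrix.

From Eq.~\ref{eq:k}, $k_{ij}k_{i'j'}=e^{O(\gamma)}k_{ij'}k_{i'j}$. Summing over
$i'$ and $j'$ gives $Nk_{ij}=e^{O(\gamma)}$. The matrices with entries
$-\gamma^{-1}\log(Nk_{ij})$ are thus bounded, and each is equivalent to $w$.
Along a subsequence they converge to some $\tilde w\sim w$, so that
$Nk=J-\gamma\tilde w+o(\gamma)$. Using $Ak=k-I$ and $AJ=0$,
\begin{equation}
\frac{\gamma A}{N}\,\big(\tilde w+o(1)\big)=I-k\longrightarrow I-\frac JN.
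\label{eq:lim}
\end{equation}

Suppose that $\gamma A$ were unbounded. Dividing Eq.~\ref{eq:lim} by its norm
and passing to a subsequence, we would get a nonzero flux matrix $F$ with
$F\tilde w=0$. Every column $y$ of $\tilde w$ would satisfy
\begin{equation}
\sum_{i\ne j}F_{ij}(y_i-y_j)^2=-2y^{\rm T}Fy=0.
\end{equation}
Choose $i\ne j$ with $F_{ij}>0$. Rows $i$ and $j$ of $\tilde w$ would agree,
and $\W$ would be singular, contrary to (b).

So a subsequence of $\gamma A/N$ converges to a flux matrix $F$ with
$F\tilde w=I-J/N$. In particular, $F$ has rank $N-1$. It is irreducible: a
proper nonempty set with no outgoing flux would have no incoming flux either,
and its indicator would be a second null vector. Finally $FwF=F\tilde wF=F$, so
Eq.~\ref{eq:ginv} gives (c) with $G=NF$.

\vspace{3mm}
\emph{The symmetric case.} An irreducible symmetric flux matrix $F$ describes a
connected network with conductances $F_{ij}$. With $F^+$ its pseudoinverse,
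the effective resistances are
\begin{equation}
\Omega_{ij}=-(e_i-e_j)^{\rm T}F^+(e_i-e_j). \label{eq:res}
\end{equation}
Thus $\Omega/2\sim F^+$, which satisfies Eq.~\ref{eq:ginv}. After a change of
time unit, $\Omega$ satisfies (c). Conversely, let $w$ be symmetric with zero
diagonal and satisfy (b). The matrices $k$, $A$ and $F$ constructed above are
then symmetric. From $FwF=F$ we get $y^{\rm T}wy=y^{\rm T}F^+y$ for all
$y\perp\one$. Taking $y=e_i-e_j$ gives $w=\Omega/2$, the effective resistance
for conductances $2F_{ij}$.

\section*{Appendix III: Deriving the correlation inequality}

We prove Theorem~\ref{t3}. Products of functions are taken pointwise. For any
symmetric $\W$ with positive entries, the multipliers solve
$\lambda_i(\W\lambda)_i=p_i$. The Jacobian of these equations in $\log\lambda$
is $\diag(p)(I+k)$. It is invertible because $k$ is stochastic with positive
entries, so $k$ depends smoothly on $\W$.

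The perturbation in (a) is equivalent to $\W_{ij}\to\W_{ij}e^{\eta x_ix_j}$.
With $f=-\partial_\eta\log\lambda$, we have
$\partial_\eta k_{ij}=k_{ij}(x_ix_j-f_i-f_j)$. The row sums of this derivative
vanish, so $(I+k)f=x\cdot kx$. Writing $u=kg$ and $v=kx$, we obtain
\begin{equation}
\chi(g,x)=\langle gx,k(gx)\rangle-2\langle gu,(I+k)^{-1}(xv)\rangle.
\label{eq:resp}
\end{equation}

Now let $\W$ be an inverse M-matrix, so that $k=(I+L)^{-1}$ with $L=-A$. The
rate matrix $A$ is reversible with respect to $p$, and it is irreducible
because $k$ is positive. Hence $T=(2I+L)^{-1}$ has positive entries, and $k$ is
positive definite for $\langle\cdot,\cdot\rangle$. Also $(I+k)^{-1}=I-T$.
Introduce the usual carr\'e du champ,
\begin{equation}
\Gamma(u,v)_i=\frac12\sum_{j\ne i}A_{ij}(u_i-u_j)(v_i-v_j),\qquad
\Gamma(u)=\Gamma(u,u)\ge0.
\end{equation}
It satisfies $2\Gamma(u,v)=uLv+vLu-L(uv)$. Since $g=u+Lu$ and $x=v+Lv$,
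\begin{align}
gx&=(I+L)(uv)+b,\qquad b\equiv2\Gamma(u,v)+(Lu)(Lv),\\
2gu&=(2I+L)u^2+2\Gamma(u),\qquad 2xv=(2I+L)v^2+2\Gamma(v).
\end{align}
Using $\langle gu,xv\rangle=\langle gx,uv\rangle$, these give
\begin{align}
\langle gx,k(gx)\rangle-2\langle gu,xv\rangle
&=\langle b,kb\rangle-\langle uv,(I+L)(uv)\rangle,\\
2\langle gu,T(xv)\rangle
&=\tfrac12\langle u^2,(2I+L)v^2\rangle+\langle u^2,\Gamma(v)\rangle\nonumber\\
&\quad+\langle v^2,\Gamma(u)\rangle+2\langle\Gamma(u),T\Gamma(v)\rangle.
\end{align}
The left sides add up to $\chi$. On the right, the terms
$\langle u^2,v^2\rangle$ cancel. Apart from $\langle b,kb\rangle$ and the term
containing $T$, what remains is
\begin{equation}
-\langle uv,L(uv)\rangle+\tfrac12\langle u^2,Lv^2\rangle
+\langle u^2,\Gamma(v)\rangle+\langle v^2,\Gamma(u)\rangle.
\end{equation}
This is a sum over pairs $i<j$ with weights $p_iA_{ij}$. For one pair, let
$\bar u,\bar v$ be the averages of $u,v$ over its two ends, and let
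$s=u_i-u_j$ and $t=v_i-v_j$. The pair contributes
\begin{equation}
-(\bar ut+\bar vs)^2+2\bar u\bar vst+\Big(\bar u^2+\frac{s^2}4\Big)t^2
+\Big(\bar v^2+\frac{t^2}4\Big)s^2=\frac{s^2t^2}{2}.
\end{equation}
We arrive at
\begin{equation}
\chi(g,x)=\langle b,kb\rangle+2\langle\Gamma(u),T\Gamma(v)\rangle
+\frac12\sum_{i<j}p_iA_{ij}(u_i-u_j)^2(v_i-v_j)^2.
\end{equation}
All three terms are nonnegative. If $g$ and $x$ are nonconstant, so are $u$ and
$v$. Then neither $\Gamma(u)$ nor $\Gamma(v)$ vanishes identically, and the
second term is positive. This proves (a).

For (b), $\W$ is an inverse M-matrix at every $\gamma>0$, by
Theorems~\ref{t1} and~\ref{t2}. Since $-F^+$ in Eq.~\ref{eq:res} is positive
semidefinite, we can write $w_{ij}=\frac12\sum_a(x^a_i-x^a_j)^2$ with
nonconstant functions $x^a$. Hence
$\partial_\gamma\langle g,kg\rangle=\sum_a\chi(g,x^a)>0$. The inner product
does not depend on $\gamma$, so the min-max principle on the functions of mean
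zero gives the statement about eigenvalues.

\section*{Appendix IV: The Manhattan distance}

We prove Theorem~\ref{t4}. Here $\W=\W_1\otimes\dots\otimes\W_d$, where each
factor is the weight matrix of section II. If $p$ is a product, uniqueness
shows that $k$ is the tensor product of the one-dimensional MaxCal chains. Each
of these is embeddable, and running them independently gives (a). The entry of
$\W^{-1}=\bigotimes_a\W_a^{-1}$ across the diagonal of a unit square has two
negative factors, and its other factors are positive. It is positive, so
Theorem~\ref{t1} gives (c).

For (b), fix $p$ and let $\epsilon\to0$. By the implicit function theorem,
$\lambda$ is analytic in $\epsilon$ near 0, with $\lambda_i=\sqrt{p_i}$ at
$\epsilon=0$. Hence $k_{ii}=1-\epsilon V_i+O(\epsilon^2)$. Regard $V$ as a
diagonal matrix, and put
\begin{equation}
U=\diag(\log k_{ii})=-\epsilon V+O(\epsilon^2),\qquad
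B=\log\W=\epsilon\Delta+O(\epsilon^2).
\end{equation}
The matrix $\tilde k_{ij}=\sqrt{p_i/p_j}\,k_{ij}$ equals $e^{U/2}e^Be^{U/2}$.
The symmetric Baker--Campbell--Hausdorff formula gives
\begin{equation}
\log\tilde k=U+B-\tfrac1{24}[U,[U,B]]+\tfrac1{12}[B,[B,U]]+O(\epsilon^4).
\end{equation}
Because $\W$ is a tensor product, $B$ is a sum of operators that each act on
one coordinate. Since $U$ is diagonal, the first three terms have zero $(i,i')$
entry across the diagonal of a square. The only common neighbors of $i$ and
$i'$ are $j$ and $j'$, so
\begin{equation}
[\Delta,[\Delta,V]]_{ii'}=(\Delta^2V-2\Delta V\Delta+V\Delta^2)_{ii'}
=2(V_i+V_{i'}-V_j-V_{j'}).
\end{equation}
This proves Eq.~\ref{eq:plaq}.

Suppose that $k=e^K$, with $K$ a rate matrix, along a sequence $\epsilon\to0$.
Then $\|K\|_\infty\le-2\operatorname{tr}K=-2\log\det k\to0$. So $K$ is
eventually the principal logarithm, which is the one in Eq.~\ref{eq:plaq}.
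Applying that equation to both diagonals of each square forces
$V_i+V_{i'}=V_j+V_{j'}$. All mixed differences of $V$ vanish, so $V$ is a sum of
functions of single coordinates.

It follows that $\Delta-V$ is a sum of operators that each act on one
coordinate. The product of their Perron vectors is a positive eigenvector of
$\Delta-V$. So is $\sqrt p$, because $(\Delta-V)\sqrt p=0$ by the definition of
$V$. An irreducible matrix with nonnegative off-diagonal entries has only one
positive eigenvector up to scale. Hence $p$ is a product, which proves (b).

\vspace{3mm}
\emph{Failure of monotonicity.} Start with the cube $\{0,1\}^3$, with uniform
$p$ and opposite corners $o$ and $z$. Let $\Phi(\gamma,\zeta)$ be the value of
$k_{oo}$ when $\W_{zz}$ is changed from 1 to $1+\zeta$. This is a smooth
function. At $\gamma=\log3$ and $\zeta=0$, $k$ is a tensor product of three
symmetric two-state chains with eigenvalues $1$ and $1/2$. Thus
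\begin{equation}
\big[(I+k)^{-1}\big]_{oz}=\frac18\sum_{a=0}^3\binom3a\frac{(-1)^a}{1+2^{-a}}
=\frac1{720}.
\end{equation}
Eq.~\ref{eq:resp} holds for every symmetric positive $\W$. With $g=e_o$ and
$x=e_z$, it gives $\partial_\zeta\Phi=-2k_{oo}k_{zz}/720<0$ at this point.

Now place the cube in $\mathbb Z^{3+n}$. Replace $z$ by the $n$ points
$z+\ell e_{3+a}$, $a=1,\dots,n$, each with population $1/(8n)$. By symmetry,
these points share a multiplier $\lambda_*$. In terms of
$\lambda_z=ne^{-\gamma\ell}\lambda_*$, the equations
$\lambda_i(\W\lambda)_i=p_i$ become those of the cube with
\begin{equation}
\zeta=\zeta(\gamma)=\frac{e^{2\ell\gamma}-1}{n}.
\end{equation}
So $k_{oo}=\Phi(\gamma,\zeta(\gamma))$. For an integer $s$, choose $\ell=s^2$
and $n=s\,9^{\ell}$. At $\gamma=\log3$ we have $0<\zeta<1/s$ and $\zeta'=2s$.
Therefore $dk_{oo}/d\gamma=\partial_\gamma\Phi+2s\,\partial_\zeta\Phi$ is
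negative for large $s$.

\begin{thebibliography}{99}
\bibitem{DD} P. D. Dixit and K. A. Dill, \emph{Inferring microscopic kinetics
of a Markov process using maximum caliber}, arXiv:1402.3340 (2014).
\bibitem{DJSD} P. D. Dixit, A. Jain, G. Stock and K. A. Dill, \emph{Inferring
transition rates on networks with incomplete knowledge}, arXiv:1504.01277
(2015).
\bibitem{Wan} H. Wan, G. Zhou and V. A. Voelz, \emph{A maximum-caliber approach
to predicting perturbed folding kinetics due to mutations}, arXiv:1605.07731
(2016).
\bibitem{Raddi} R. M. Raddi and V. A. Voelz, \emph{Deep generative Markov state
models with experimental restraints}, arXiv:2609.27236 (2026).
\bibitem{Sinkhorn} R. Sinkhorn, Amer. Math. Monthly {\bf 74}, 402 (1967).
\bibitem{Kingman} J. F. C. Kingman, Z. Wahrscheinlichkeitstheorie verw. Geb.
{\bf 1}, 14 (1962).
\bibitem{Davies} E. B. Davies, Electron. J. Probab. {\bf 15}, 1474 (2010).
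\bibitem{HL} N. J. Higham and L. Lin, Linear Algebra Appl. {\bf 435}, 448
(2011).
\bibitem{Johnson} C. R. Johnson, Linear Algebra Appl. {\bf 47}, 195 (1982).
\bibitem{FS} M. Fiedler and H. Schneider, Linear Multilinear Algebra {\bf 13},
185 (1983).
\bibitem{VB} A. Van-Brunt, \emph{Infinitely divisible nonnegative matrices,
M-matrices, and the embedding problem for finite state stationary Markov
chains}, arXiv:1709.09561 (2017).
\bibitem{JMT} C. R. Johnson, S. Mondal and M. J. Tsatsomeros, \emph{Powers,
roots, and positivity}, arXiv:2609.06298 (2026).
\bibitem{Chen} S. Chen, Linear Algebra Appl. {\bf 422}, 477 (2007).
\bibitem{DMS} C. Dellacherie, S. Mart\'inez and J. San Mart\'in,
\emph{Hadamard functions of inverse M-matrices}, arXiv:math/0601688 (2006).
\bibitem{DDMSV} C. Dellacherie, M. Duarte, S. Mart\'inez, J. San Mart\'in and
P. Vandaele, \emph{Powers of Brownian Green potentials}, arXiv:2004.02930
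(2020).
\bibitem{Ginibre} J. Ginibre, Commun. Math. Phys. {\bf 16}, 310 (1970).
\bibitem{Price} T. M. Price, \emph{An inequality for the heat kernel on an
Abelian Cayley graph}, arXiv:1612.07306 (2016).
\bibitem{Doyle} P. G. Doyle and J. Steiner, \emph{Commuting time geometry of
ergodic Markov chains}, arXiv:1107.2612 (2011).
\end{thebibliography}

\end{document}
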